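\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\omega}
\newcommand{\Kb}{\bar{K}}
\newcommand{\Km}{K_{\max}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nT}[1]{\|#1\|_T}
\newcommand{\alg}{\texttt{FedaGrac}}

\begin{document}

\title{From Recursions to One Norm: A Short Convergence Proof for Calibrated Federated Optimization under Step Asynchronism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
\alg{} is a federated algorithm in which clients take different numbers of local steps and correct each step with gradients from the previous round. Its main guarantee, for non-convex objectives, was derived by Wu et al.\ from coupled recursions and a three-term potential function. We give a short proof that uses neither. All quantities are measured in one root-mean-square norm over the whole run, so that client drift and staleness are controlled by a single linear inequality. The resulting bound has explicit constants. The original statement is false without two conditions, one on the calibration rate and one on the noise reported by fast clients. We prove the original bound under these conditions and show by examples that neither can be removed.
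\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{F}{ederated} learning trains one model on data held by many clients, which run stochastic gradient descent (SGD) locally and periodically average their models \cite{fedavg}. Clients with different hardware complete different numbers of steps in a round, a situation that Wu et al.\ \cite{wu} call \emph{step asynchronism}. Plain averaging then overweights the fast clients and optimizes the wrong objective \cite{fednova}. \alg{} \cite{wu} counters this by adding a correction, scaled by a calibration rate $\lambda$, to every local step.

The main theorem of that paper \cite[Theorem 2]{wu} bounds the average squared gradient for non-convex objectives. Its difficulty is a circular dependence: the drift of a client depends on the correction, and the correction depends on the drift one round earlier. The original proof follows this dependence step by step and round by round. We average over rounds first. After averaging, a delay of one round costs nothing, and the circle closes in one inequality. Table~\ref{tab:compare} compares the two arguments.

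\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
 & Wu et al.\ \cite[Appendix B]{wu} & Appendix~\ref{app:main} \\ \hline
Client drift & recursion over local steps, unrolled & triangle inequality \\
Stale corrections & two coupled recursions over rounds & delay does not increase the norm \\
Telescoped quantity & $F$ plus two weighted error terms & $F$ \\
Learning rate & sufficiently small & explicit threshold \\ \hline
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{enumerate}
\item We prove a non-asymptotic bound for \alg{} in three short steps (Theorem~\ref{tm:main}) and deduce the bound of \cite{wu} from it (Corollary~\ref{cor:main}). For $\lambda=1$, no dissimilarity assumption is needed.
\item The original proof divides by a coefficient that can be negative. We replace this implicit sign condition by a weaker one, which is necessary and sufficient for a convergence guarantee (Theorems~\ref{tm:stall} and~\ref{tm:main}).
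\item The original proof undercounts the variance of the single gradient that a fast client reports. We identify the missing term and show that it is attained (Theorem~\ref{tm:lower}). It affects the dependence on the number of local steps, but not the order in the number of rounds.
\end{enumerate}

Section~\ref{sec:related} reviews earlier analyses. Sections~\ref{sec:prelim} and~\ref{sec:alg} fix the problem and the algorithm, Section~\ref{sec:theory} states the convergence results, and Section~\ref{sec:conclusion} concludes. The appendices contain complete proofs. The strongly convex results of \cite{wu} are not treated here.

\section{Related Work}\label{sec:related}

\noindent\textbf{Data Heterogeneity.} The correction in \alg{} descends from SCAFFOLD \cite{scaffold}, whose non-convex analysis combines a drift recursion, a recursion for the lag of the control variates, and a potential function. Later work treats momentum \cite{cheng}, gradient tracking on graphs \cite{stgt}, and stale minibatch control variates under Hessian similarity \cite{tovmasyan}. Huang et al.\ \cite{stgt} also stress that tracking an averaged gradient is less noisy than tracking a single one. These results are sharper than ours in several respects, but they give all working clients the same number of local steps. Under full participation their corrections then cancel in the average, which those of \alg{} do not.

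\noindent\textbf{Computational Heterogeneity.} Wang et al.\ \cite{fednova} showed that unequal step counts lead to a reweighted objective and proposed FedNova. Theorem~\ref{tm:stall} is an instance of their phenomenon under partial calibration. FedLin \cite{fedlin} combines gradient correction with client-specific learning rates. Neither analysis covers \alg{}, and we know of no proof of its theorem other than the one in \cite{wu}.

\noindent\textbf{Proof Techniques.} Closing a loop of inequalities between norms of whole sequences is the small-gain method, which Nedi\'c, Olshevsky and Shi \cite{diging} applied to gradient tracking. Errors accumulated over time are used in the stochastic non-convex analyses \cite{xin,stgt}. Stepping back to an earlier iterate to decouple it from the noise is standard for dependent samples, see e.g.\ \cite{bhandari}, and our descent step is the usual one for SGD \cite{ghadimi}. What we add is the choice of unknown: the largest root-mean-square local direction bounds every drift and staleness error, so the loop consists of one inequality.

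\section{Preliminary and Problem Formulation}\label{sec:prelim}

There are $M$ clients with weights $\w_i>0$ summing to one. The goal is to minimize
\[
F(x)=\sum_{i=1}^M \w_iF_i(x),\qquad x\in\mathbb{R}^d,
\]
starting from a deterministic point $x_1$ with $\Delta=F(x_1)-\inf F<\infty$. Client $i$ takes $K_i\ge1$ steps per round. We write
\[
\Km=\max_iK_i,\qquad \Kb=\sum_i\w_iK_i,\qquad Q=\sum_i\w_iK_i^2,
\]
so that $\Kb^2\le Q\le\Kb\Km$. Client $i$ is \emph{fast} if $K_i>\Kb$ and \emph{slow} otherwise.

\textbf{Assumptions.} We work under the hypotheses of \cite[Theorem 2]{wu}.

\begin{assumption}[$L$-smooth]\label{as:smooth}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
Each stochastic gradient uses a fresh sample. Given all earlier samples, a stochastic gradient of client $i$ at a point $y$ has mean $\nabla F_i(y)$ and mean squared error at most $\sigma^2$.
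\end{assumption}

\begin{assumption}[Bounded Dissimilarity]\label{as:dis}
There is $B\ge1$ such that $\|\nabla F_i(x)\|_2\le B\|\nabla F(x)\|_2$ for all $i$ and $x$.
\end{assumption}

Wu et al.\ word Assumption~\ref{as:dis} for non-stationary points and apply it at every server iterate. We too use it only at the server iterates.

\textbf{When calibration is strong enough.} If all gradients in a round were exact and evaluated at the same point $x$, client $i$ of \alg{} would step against $\lambda\nabla F(x)+(1-\lambda)\nabla F_i(x)$. The server would then step against
\[
p(x)=\sum_i\w_iK_i\big(\lambda\nabla F(x)+(1-\lambda)\nabla F_i(x)\big).
\]
Define $\beta=\lambda+|1-\lambda|B\ge1$ and the \emph{descent margin}
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\sum_i\w_iK_i\big(\lambda+(1-\lambda)c_i\big)\;:\;\sum_i\w_ic_i=1,\ |c_i|\le B\Big\}.
\end{equation}
The choice $c_i=1$ shows that $\gamma\le\Kb$. Equality holds if $\lambda=1$, if $B=1$, or if all $K_i$ are equal. When $\nabla F(x)\neq0$, the choice $c_i=\langle\nabla F_i(x),\nabla F(x)\rangle/\|\nabla F(x)\|_2^2$ is also feasible. Hence Assumption~\ref{as:dis} gives
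\begin{equation}\label{eq:p}
\langle\nabla F(x),p(x)\rangle\ge\gamma\|\nabla F(x)\|_2^2,\qquad \|p(x)\|_2\le\beta\Kb\|\nabla F(x)\|_2 .
\end{equation}
No guarantee is possible unless the margin is positive.

\begin{theorem}\label{tm:stall}
Let $\w_i,K_i,B$ and $\lambda\ge0$ be such that $\gamma\le0$. There is an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:dis} with $\sigma=0$ on which \alg{} has $\|\nabla F(x_t)\|_2=1$ in every round $t$, for every learning rate $\eta\le1/(\beta\Km)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stall}.
\end{proof}

\noindent\textbf{Remark}\quad The statement in \cite{wu} has no such condition, but its proof needs a stronger one. That proof takes $\lambda\le1$, and its last step treats the coefficient
\[
\gamma_0=\lambda\Kb+(1-\lambda)\big(\Km-B^2(\Km-\Kb)\big)
\]
as positive. Every feasible $c$ in \eqref{eq:gamma} has $c_i\le(1+B^2)/2$, so
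\[
\sum_i\w_iK_ic_i=\Km-\sum_i\w_i(\Km-K_i)c_i\ge\Km-\tfrac{1+B^2}{2}(\Km-\Kb).
\]
For $\lambda\le 1$ this gives $\gamma\ge(\Kb+\gamma_0)/2$. Thus $\gamma\ge\Kb/2$ whenever the original argument applies.

\section{\alg{} algorithm}\label{sec:alg}

We recall \cite[Algorithm 1]{wu}, with learning rate $\eta>0$ and calibration rate $\lambda\ge0$.

\subsection{Calibrating the local steps}

In round $t\ge1$, client $i$ starts at $x^{(i)}_{t,0}=x_t$. For $0\le k<K_i$ it draws a stochastic gradient $g^{(i)}_{t,k}$ at $x^{(i)}_{t,k}$ and sets
\begin{equation}\label{eq:local}
x^{(i)}_{t,k+1}=x^{(i)}_{t,k}-\eta d^{(i)}_{t,k},\qquad
d^{(i)}_{t,k}=g^{(i)}_{t,k}+\lambda\Big(\sum_j\w_jh^{(j)}_{t-1}-\bar g^{(i)}_{t-1}\Big).
\end{equation}
Here $\bar g^{(i)}_t=\frac1{K_i}\sum_kg^{(i)}_{t,k}$, and $h^{(j)}_t$ is the report of client $j$, defined below. The server averages the final local models, which gives
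\begin{equation}\label{eq:server}
x_{t+1}=x_t-\eta u_t,\qquad u_t=\sum_{i}\sum_{k<K_i}\w_id^{(i)}_{t,k}.
\end{equation}

\subsection{Reporting gradients to the server}

A slow client reports $h^{(i)}_t=\bar g^{(i)}_t$. A fast client reports the mean of $m$ stochastic gradients at $x_t$, the first of which is $g^{(i)}_{t,0}$. \emph{The algorithm of \cite{wu} is the case $m=1$}; allowing a minibatch does not lengthen the proof. Each report is thus a mean of $m_i$ stochastic gradients, where $m_i=K_i$ for slow clients and $m_i=m$ for fast ones. As in \cite{wu}, the initial values are $h^{(i)}_0=\bar g^{(i)}_0=\nabla F_i(x_1)$.

\section{Theoretical Convergence Analysis}\label{sec:theory}

\subsection{One norm and one decomposition}\label{sec:decomp}

For a sequence of random vectors indexed by the round $t$, let
\[
\nT{a_t}=\Big(\frac1T\sum_{t=1}^T\E\|a_t\|_2^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities hold. Moreover,
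\begin{equation}\label{eq:shift}
\nT{a_{t-1}}\le\nT{a_t}\qquad\text{whenever }a_0=0 .
\end{equation}
The quantity to be bounded is $R=\nT{\nabla F(x_t)}$. We regard the initialization as a round $0$ in which all gradients are exact and nothing moves: $x_0=x^{(i)}_{0,k}=x_1$ and $d^{(i)}_{0,k}=u_0=0$.

The direction $d^{(i)}_{t,k}$ is a fixed linear combination of stochastic gradients from rounds $t$ and $t-1$. If one of them, $g$, was drawn by client $j$ at the point $y$, we split it as
\[
g=\nabla F_j(x_t)+\big(\nabla F_j(y)-\nabla F_j(x_t)\big)+\big(g-\nabla F_j(y)\big).
\]
Collecting the second parts into a \emph{bias} $b$ and the third parts into a \emph{noise} $n$, we obtain
\begin{equation}\label{eq:split}
d^{(i)}_{t,k}=\lambda\nabla F(x_t)+(1-\lambda)\nabla F_i(x_t)+b^{(i)}_{t,k}+n^{(i)}_{t,k},
\qquad u_t=p(x_t)+b_t+n_t,
\end{equation}
where $b_t=\sum_{i,k}\w_ib^{(i)}_{t,k}$ and $n_t=\sum_{i,k}\w_in^{(i)}_{t,k}$.

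\subsection{Non-convex objectives}

\begin{theorem}[Non-convex objectives]\label{tm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:dis} hold and let $\gamma>0$. Put
\[
\Lambda=1+4\lambda,\qquad V=\sum_i\w_i^2\Big((1+\lambda)^2K_i+\frac{\lambda^2\Kb^2}{m_i}\Big).
\]
If
\begin{equation}\label{eq:step}
\eta\le\frac{\gamma}{8\Lambda\beta^2L\Kb\Km},
\end{equation}
then for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla F(x_t)\|_2^2\le
\frac{4\Delta}{\eta\gamma T}+\frac{48\,\eta L\sigma^2V}{\gamma}+\frac{64\Lambda^4\eta^2L^2\sigma^2Q^2}{\gamma^2}.
\end{equation}
For $\lambda=1$ we have $\beta=1$ and $\gamma=\Kb$, and Assumption~\ref{as:dis} is not needed.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $\eta$ of order $\sqrt{M/(T\Kb)}$, Theorem 2 of \cite{wu} asserts that
\begin{equation}\label{eq:orig}
R^2=\cO(E_1+E_2+E_3+E_4+E_5),
\end{equation}
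where
\begin{gather*}
E_1=\frac{\Delta}{\lambda\sqrt{\Kb MT}},\qquad
E_2=\frac{\sigma^2L\sqrt M}{\lambda\sqrt{\Kb^3T}}\sum_i\w_i^2K_i,\qquad
E_3=\frac{\sigma^2L\lambda\sqrt M}{\sqrt{\Kb T}}\sum_i\w_i^2\Big(\frac{(\Kb-K_i)^2}{\Kb K_i}+1\Big),\\
E_4=\frac{L^2\sigma^2M}{\lambda\Kb^2T}\sum_i\w_iK_i^4,\qquad
E_5=\frac{L^2\sigma^2\lambda M}{\Kb^2T}\sum_i\w_iK_i^3\Big(K_i\sum_j\frac{\w_j^2}{K_j}+1\Big).
\end{gather*}

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:smooth}--\ref{as:dis} hold, with $0<\lambda=\cO(1)$ and $\gamma=\Omega(\Kb)$. Let $\eta=\Theta(\sqrt{M/(T\Kb)})$, with $T$ large enough for \eqref{eq:step}. Then
\begin{equation}\label{eq:cor}
R^2=\cO\Big(\lambda(E_1+E_2+E_3+E_4)+\frac{\lambda^3\Kb}{m}E_2\Big),
\end{equation}
where the constant depends only on those implied in the conditions on $\lambda$, $\gamma$ and $\eta$. In particular, \eqref{eq:orig} holds whenever $\lambda^3\Kb=\cO(m)$.
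\end{corollary}
\begin{proof}
The first term of \eqref{eq:main} is $\cO(\lambda E_1)$. The third is $\cO(\lambda E_4)$, because $Q^2\le\sum_i\w_iK_i^4$ and $\Kb\ge1$. The second is $\cO\big(\sigma^2LV\sqrt{M/(\Kb^3T)}\big)$, to which the summands $(1+\lambda)^2K_i$ of $V$ contribute $\cO(\lambda E_2)$. For a slow client, $\Kb/m_i\le(\Kb-K_i)^2/(\Kb K_i)+2$, so the slow reports contribute $\cO(\lambda E_3)$. For a fast client, $\Kb^2/m_i\le K_i\Kb/m$, so the fast reports contribute $\cO(\lambda^3\Kb E_2/m)$.
\end{proof}

\noindent\textbf{Remark}\quad By the remark in Section~\ref{sec:prelim}, the conditions on $\lambda$ and $\gamma$ cover every case that the original argument addresses, and that argument also requires a small learning rate. If the constant in \eqref{eq:orig} may depend on $\Kb$, the corollary gives \eqref{eq:orig} for the original algorithm with no further condition. If it may not, we need $\lambda^3\Kb=\cO(m)$. This holds for $m=\lceil\Kb\rceil$, which at most doubles the work of a fast client. With $m=1$, the values chosen for the CIFAR-10 comparisons in \cite{wu} ($\lambda\le0.05$, with $500$ or $1000$ steps on average) give $\lambda^3\Kb<1$.

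For $\w_i=1/M$, the first two terms of \eqref{eq:main} become
\[
\cO\bigg(\frac{\Delta+L\sigma^2(1+\lambda^2\kappa)}{\sqrt{MT\Kb}}\bigg),\qquad \kappa=\frac1M\sum_i\frac{\Kb}{m_i},
\]
and the third is of order $1/T$. This is the rate $\cO(1/\sqrt{MT\Kb})$ announced in \cite{wu} whenever $\lambda^2\kappa$ is bounded.

\subsection{Sharpness on quadratic objectives}

The last term of \eqref{eq:cor} cannot be removed, even when all clients have the same data.

\begin{theorem}[Quadratic objectives]\label{tm:lower}
Let $M=2$, $\w_1=\w_2=1/2$, $(K_1,K_2)=(K,3K)$, $m=1$ and $0<\lambda\le1$. Let $F_1(x)=F_2(x)=x^2/2$ on $\mathbb{R}$ and $x_1=1$, and let each stochastic gradient be the true gradient plus an independent uniform sign. If $\eta=a/\sqrt T$ for a fixed $a>0$, then
\[
\liminf_{T\to\infty}\sqrt T\,R^2\ \ge\ \frac1{2a\Kb}+\frac{a\lambda^2\Kb}{8}\ \ge\ \frac\lambda2 .
\]
\end{theorem}
\begin{proof}
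See Appendix~\ref{app:lower}.
\end{proof}

\noindent\textbf{Remark}\quad Here $L=\sigma=B=1$ and $\gamma=\gamma_0=\Kb$. The limit of $\sqrt T(E_1+\dots+E_5)$ is of order $1/(\lambda\sqrt{\Kb})$. For the prescribed $a=\Theta(1/\sqrt{\Kb})$, the lower bound is $\Omega(\lambda^2\sqrt{\Kb})$, which is larger by the factor $\lambda^3\Kb$ in \eqref{eq:cor}. For $\lambda=1$, no choice of $a$ yields a speed-up in $\Kb$. The discrepancy arises where \cite[Appendix B]{wu} bounds $\E\|x_{t+1}-x_t\|_2^2$. There the report of a fast client is assigned a variance of order $\sigma^2/K_i$, although it is a single sample.

\section{Conclusion}\label{sec:conclusion}

The non-convex analysis of \alg{} reduces to one linear inequality for the local directions, one variance computation and the descent inequality for $F$. The argument recovers the bound of Wu et al.\ and makes its two requirements visible: the calibrated direction must be a descent direction, and the reports of fast clients must be accurate enough for the chosen calibration rate.

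\appendices

\section{Proof of Theorem~\ref{tm:stall}}\label{app:stall}

The feasible set in \eqref{eq:gamma} is convex, and the objective takes the values $\gamma\le0$ and $\Kb>0$ on it. So the objective vanishes at some feasible $c$. Let $F$ be a smooth, compactly supported function on $\mathbb{R}$ with $F(x)=x$ on $[-1,1]$. Take $F_i=c_iF$, exact gradients and $x_1=0$. All three assumptions hold.

As long as the iterates lie in $[-1,1]$, every gradient of client $i$ equals $c_i$. Hence $d^{(i)}_{t,k}=\lambda+(1-\lambda)c_i$, which is at most $\beta$ in absolute value. Since $\eta\beta\Km\le1$, a round that starts at $0$ stays in $[-1,1]$, and $u_t=0$ by the choice of $c$. By induction, $x_t=0$ and $F'(x_t)=1$ for all $t$. \hfill$\square$

A concrete case is $\w=(\frac12,\frac12)$, $(K_1,K_2)=(1,3)$, $\lambda=\frac12$, $B=5$ and $c=(5,-3)$.

\section{Proof of Theorem~\ref{tm:main}}\label{app:main}

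Gradients grow at most linearly, so by induction all iterates and directions have finite second moments. Since $\gamma\le\Kb\le\Km$, $Q\le\Kb\Km$ and $\beta,\Lambda\ge1$, condition \eqref{eq:step} implies
\begin{equation}\label{eq:small}
\Lambda\eta L\Km\le\frac12,\qquad
2\Lambda\eta LQ\beta\le\frac\gamma4,\qquad
\frac32\eta L\beta^2\Kb^2\le\frac\gamma4,\qquad
\frac32\eta L\le\frac1\gamma .
\end{equation}

\noindent\textbf{Step 1: the bias.} Let $D=\max_{i,k}\nT{d^{(i)}_{t,k}}$. By \eqref{eq:local}, \eqref{eq:server} and \eqref{eq:shift}, the points at which gradients are drawn satisfy
\[
\nT{x^{(j)}_{t,k}-x_t}\le\eta K_jD,\qquad
\nT{x^{(j)}_{t-1,k}-x_t}\le\nT{x^{(j)}_{t-1,k}-x_{t-1}}+\eta\nT{u_{t-1}}\le\eta(K_j+\Kb)D .
\]
Applying smoothness to the three terms of $d^{(i)}_{t,k}$ in \eqref{eq:local} gives
\begin{equation}\label{eq:localbias}
\nT{b^{(i)}_{t,k}}\le\eta LD\big(K_i+2\lambda\Kb+\lambda(K_i+\Kb)\big)\le\Lambda\eta L\Km D\le D/2 .
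\end{equation}
The triangle inequality also gives $\nT{n^{(i)}_{t,k}}\le(1+2\lambda)\sigma\le\Lambda\sigma$. Therefore \eqref{eq:split} yields
\[
D\le\beta R+D/2+\Lambda\sigma,\qquad\text{that is,}\qquad D\le2(\beta R+\Lambda\sigma).
\]
Now sum the first inequality of \eqref{eq:localbias} over $i$ and $k$ with weights $\w_i$. Using $\Kb^2\le Q$ and \eqref{eq:small}, we get
\begin{equation}\label{eq:bias}
\nT{b_t}\le\Lambda\eta LQD\le2\Lambda\eta LQ(\beta R+\Lambda\sigma)\le\frac\gamma4R+2\Lambda^2\eta LQ\sigma .
\end{equation}

\noindent\textbf{Step 2: the noise.} Let $\xi^{(i)}_{t,k}$ be the sampling error of $g^{(i)}_{t,k}$, and let $\zeta^{(i)}_t$ be the mean of the $m_i$ sampling errors in $h^{(i)}_t$. Then
\begin{equation}\label{eq:n}
n_t=\sum_{i,k}\w_i\xi^{(i)}_{t,k}-\lambda\sum_{i,k}\w_i\xi^{(i)}_{t-1,k}+\lambda\Kb\sum_i\w_i\zeta^{(i)}_{t-1}.
\end{equation}
By Assumption~\ref{as:var}, the errors of distinct samples are orthogonal in $L^2$. Using this within each of the three sums,
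\begin{equation}\label{eq:noise}
\nT{n_t}\le(1+\lambda)\sigma\Big(\sum_i\w_i^2K_i\Big)^{1/2}+\lambda\Kb\sigma\Big(\sum_i\frac{\w_i^2}{m_i}\Big)^{1/2}\le\sigma\sqrt{2V}.
\end{equation}
Every sample in $n_t$ is drawn after $x_{t-1}$ is determined, so $\E\langle\nabla F(x_{t-1}),n_t\rangle=0$. By Cauchy--Schwarz, smoothness and \eqref{eq:shift},
\begin{equation}\label{eq:cross}
\frac1T\sum_{t=1}^T\E\langle\nabla F(x_t),n_t\rangle
=\frac1T\sum_{t=1}^T\E\langle\nabla F(x_t)-\nabla F(x_{t-1}),n_t\rangle
\ge-\eta L\nT{u_t}\nT{n_t}.
\end{equation}

\noindent\textbf{Step 3: descent.} Smoothness gives $F(x_{t+1})\le F(x_t)-\eta\langle\nabla F(x_t),u_t\rangle+\frac12\eta^2L\|u_t\|_2^2$. Take expectations, average over $t$, and insert $u_t=p(x_t)+b_t+n_t$. By \eqref{eq:p} and \eqref{eq:cross},
\begin{align*}
\gamma R^2
&\le\frac{\Delta}{\eta T}+R\nT{b_t}+\eta L\nT{u_t}\nT{n_t}+\frac{\eta L}2\nT{u_t}^2\\
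&\le\frac{\Delta}{\eta T}+R\nT{b_t}+\frac{\eta L}2\big(\beta\Kb R+\nT{b_t}+2\nT{n_t}\big)^2\\
&\le\frac{\Delta}{\eta T}+\frac\gamma2R^2+\frac2\gamma\nT{b_t}^2+6\eta L\nT{n_t}^2 .
\end{align*}
The second line completes the square and uses $\nT{u_t}\le\beta\Kb R+\nT{b_t}+\nT{n_t}$. The third uses $R\nT{b_t}\le\frac\gamma4R^2+\frac1\gamma\nT{b_t}^2$, the inequality $(r+s+v)^2\le3(r^2+s^2+v^2)$, and \eqref{eq:small}. By \eqref{eq:bias},
\[
\frac2\gamma\nT{b_t}^2\le\frac\gamma4R^2+\frac{16\Lambda^4\eta^2L^2\sigma^2Q^2}{\gamma}.
\]
Together with \eqref{eq:noise}, this leaves
\[
\frac\gamma4R^2\le\frac{\Delta}{\eta T}+12\eta L\sigma^2V+\frac{16\Lambda^4\eta^2L^2\sigma^2Q^2}{\gamma},
\]
which is \eqref{eq:main}. Assumption~\ref{as:dis} was applied only to the terms $(1-\lambda)\nabla F_i(x_t)$, and these vanish when $\lambda=1$. \hfill$\square$

\medskip
\noindent\textbf{Remark}\quad We have followed Algorithm 1 and Appendix B of \cite{wu}. Section 5.1 of that paper instead lets a client subtract its report $h^{(i)}_{t-1}$ in \eqref{eq:local}. The proof above covers this variant too. Only \eqref{eq:n} changes, to $n_t=\sum_{i,k}\w_i\xi^{(i)}_{t,k}+\lambda\sum_i\w_i(\Kb-K_i)\zeta^{(i)}_{t-1}$, so \eqref{eq:main} holds with $V=\sum_i\w_i^2\big(K_i+\lambda^2(\Kb-K_i)^2/m_i\big)$.

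\section{Proof of Theorem~\ref{tm:lower}}\label{app:lower}

All limits are taken as $T\to\infty$ with $K,\lambda,a$ fixed. For large $T$, condition \eqref{eq:step} holds and $\rho=1-\eta\Kb$ lies in $(0,1)$. Here $p(x)=\Kb x$ and $R=\nT{x_t}$, and \eqref{eq:split} gives $x_{t+1}=\rho x_t-\eta b_t-\eta n_t$.

\noindent\textbf{Removing the bias.} Define $y_1=1$ and $y_{t+1}=\rho y_t-\eta n_t$. The difference $e_t=x_t-y_t$ satisfies $e_1=0$ and $e_{t+1}=\rho e_t-\eta b_t$. By \eqref{eq:shift}, $\nT{e_t}\le\rho\nT{e_t}+\eta\nT{b_t}$. The middle bound in \eqref{eq:bias} then gives
\[
\nT{e_t}\le\nT{b_t}/\Kb=\cO(T^{-1/2})(R+1).
\]
Hence $T^{1/4}\nT{y_t}\le(1+o(1))T^{1/4}R+o(1)$, and it suffices to prove the lower bound with $\nT{y_t}$ in place of $R$.

\noindent\textbf{The first sample of the fast client.} We have $y_t=\rho^{t-1}-\eta\sum_{s=1}^{t-1}\rho^{t-1-s}n_s$, a constant plus a linear combination of independent signs. By \eqref{eq:n}, the sign $\xi^{(2)}_{s,0}$ has weight $1/2$ in $n_s$ and weight $\lambda(\Kb-1)/2$ in $n_{s+1}$. For $1\le s\le t-2$, its coefficient in $y_t$ therefore has absolute value
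\[
\frac\eta2\big(\rho^{t-1-s}+\lambda(\Kb-1)\rho^{t-2-s}\big)\ge\frac{\eta\lambda\Kb}2\rho^{t-1-s}.
\]
Discarding the variance of all other signs,
\[
\E y_t^2\ge\rho^{2(t-1)}+\frac{\eta^2\lambda^2\Kb^2}{4}\sum_{j=1}^{t-2}\rho^{2j}.
\]
Since $1-\rho^2\sim2\eta\Kb$ and $\eta T\to\infty$, averaging over $t\le T$ gives
\[
\nT{y_t}^2\ge(1-o(1))\Big(\frac1{2\eta\Kb T}+\frac{\eta\lambda^2\Kb}{8}\Big).
\]
Substituting $\eta=a/\sqrt T$ proves the first inequality of the theorem. The second is the inequality of arithmetic and geometric means. \hfill$\square$

\end{document}
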